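# How suboptimal are Steiglitz–McBride and IQML in the noisy realization problem?

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The Steiglitz–McBride iteration, or IQML with a monic denominator, is known to miss the $L_2$-optimal solution of the noisy realization problem. We show that, on an infinite horizon, the worst case loss of its best fixed point is exponential in the model order $n$. For real, exponentially decaying data with a nonzero optimal error, there is always a stable fixed point whose error is at most $8^n$ times the optimum. Conversely, for every $K<8^{n/2}$ there are data on which the iteration converges from every starting point, the optimal model included, to a model that is more than $K$ times worse than optimal. This also happens on long finite records and with the quadratic IQML constraint. We identify a number $\kappa$, formed from the optimal errors of orders $0,\dots,n$, that governs the loss. When $\kappa$ is small, the squared error exceeds the optimum by at most a fraction $4\kappa^2+O(\kappa^3)$, and the iteration converges from every sufficiently good model. Finally, on any finite record for which the iteration is defined, some fixed point is within a factor $C(n,R)$ of every model with poles in $|z|\le R$, whatever the record length.**

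*Keywords*— **Hankel matrix, noisy realization, $H_2$ model reduction, Steiglitz–McBride iteration, Iterative Quadratic Maximum Likelihood (IQML), Adamyan–Arov–Krein theorem.**

## I. Introduction

IN noisy realization one looks for the linear system of order $n$ whose impulse response is nearest, in the least squares sense, to a measured sequence. Two classical methods are the Steiglitz–McBride iteration [11] and IQML [4], which coincide when the denominator is kept monic [7]. De Moor [5] derived the optimality conditions of the problem and showed, on a record of six samples, that the limit of these methods need not satisfy them. This leaves a quantitative question: how much is lost?

Earlier work gives partial answers. Stoica and Söderström [12] treat systems that belong to the model class. Fan and Doroslovački [6] study how close the limit is to the optimum when the order is too low. On an infinite horizon, Regalia, Mboup and Ashari [10] give conditions for the existence of fixed points. The closest result is that of Regalia and Mboup [9]: the error at every fixed point is at most the $(n+1)$-st Hankel singular value of the data. That number can however exceed the optimal $L_2$ error by an arbitrary factor, already for $n=1$ (Section VI). Lower bounds for the optimal error in terms of Hankel singular values or linearized errors are given in [2]. To our knowledge, no data independent comparison between the fixed points and the optimum was available.

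This paper provides one. Our main Theorem, in Section III, bounds the loss of the best fixed point by $8^n$ on an infinite horizon. Section IV gives a condition under which the iteration converges to a nearly optimal fixed point. In Section V we obtain, for finite records and competing models with bounded poles, a bound that does not depend on the record length. In Section VI we show that no bound below $8^{n/2}$ is possible, and that no choice of initial guess helps. The general upper bounds assert that a good fixed point exists. They do not assert that the iteration finds it.

All data and models are real. Polynomials are identified with their coefficient vectors, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the supremum norm on the unit circle.

## II. The iteration and its fixed points

### A. Definitions

Fix $n\ge1$. A *record* is a sequence $a=(a_t)_{0\le t<N}$ with $N\ge 2n+1$. We allow $N=\infty$, in which case records are required to decay exponentially. A *model of order at most $m$* is a record $b$ that satisfies a recurrence with a real monic characteristic polynomial $y_b$ of degree $m$. The roots of $y_b$ are its poles. For $N=\infty$ we can and do take $y_b$ *stable*, that is, with roots in $|z|<1$.

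Let $\sigma$ be the shift, $(\sigma a)_t=a_{t+1}$, and put $p=N-n$. For $\deg y\le n$, the first $p$ entries of $y(\sigma)a$ form the vector $Ay$, where $A$ is the $p\times(n+1)$ Hankel matrix of $a$. We call $a$ *regular* if the first $n$ columns of $A$ are independent. For $y\neq0$ define

$$|x|_y=\sup\frac{|\langle u,x\rangle|}{\|uy\|},\tag{1}$$

where $u$ runs over the nonzero real polynomials of degree less than $p$. For finite $N$ we have $|x|_y^2=x^tD_y^{-1}x$, with $D_y$ the banded Toeplitz matrix of [5]. Since $\langle u,y(\sigma)a\rangle=\langle uy,a\rangle$, the *misfit*

$$\mu_a(y)=|y(\sigma)a|_y$$

is the distance from $a$ to $E_y=\ker y(\sigma)$. In particular $|\mu_a(y)-\mu_b(y)|\le\|a-b\|$.

For a regular record, one step of the iteration is

$$\Phi_a(y)=\arg\min\{\,|y'(\sigma)a|_y:\ y'\text{ monic of degree }n\,\}.\tag{2}$$

A *fixed point of $a$* is a monic $y$ with $\Phi_a(y)=y$. The *quadratically constrained* variant, used only in Section VI, minimizes over $\|y'\|=1$ instead.

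**Property 1: Continuity**

Let $N=\infty$. Let $y^o$ be the polynomial with $|y^o|=|y|$ on the circle, no zeros in $|z|<1$, and $y^o(0)>0$. It depends continuously on $y$. The Taylor coefficients of $1/y^o$ grow at most polynomially, locally uniformly in $y$, and the polynomial multiples of $y^o$ are dense in $\ell^2$. Hence, for exponentially decaying $x$,

$$|x|_y=\|(1/y^o)(\sigma)x\|,\tag{3}$$

and this is continuous in $y$. For stable monic $y$ we have $y^o=\tilde y$, where $\tilde y(z)=z^{\deg y}y(1/z)$.

So for every $N$ the map $\Phi_a$ is continuous, jointly in $y$ and $a$ when $a$ moves along a segment of regular records. It depends only on $y/\|y\|$, so it is bounded. By Brouwer's theorem it has a fixed point.

**Property 2: Stability**

For $N=\infty$ every $\Phi_a(y)$ is stable. The argument is classical (cf. [8]). The minimizer in (2) is also optimal among complex monic polynomials. Write it as $(z-\beta)h$ and put $g=(h/y^o)(\sigma)a$, which is nonzero by regularity. Then $\beta$ minimizes $\|\sigma g-\beta g\|$, so $\beta=\langle\sigma g,g\rangle/\|g\|^2$. This has modulus less than 1, because $\sigma$ is a contraction on $\ell^2$ without unimodular eigenvalues.

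**Property 3: Long records**

Let $x$ decay exponentially. As $N\to\infty$, the norms (1) increase to (3). By Dini's theorem they converge uniformly on $\|y\|=1$, and so do the associated inner products.

Near a stable monic $y$ these inner products also converge in $C^1$. Indeed, $|x|_y$ is the distance to $E_y$ of the solution $f$ of $y(\sigma)f=x$ with $n$ zero initial values. Both $f$ and the standard basis of $E_y$ decay exponentially, together with their derivatives in $y$.

Thus the step (2) for the truncations of a regular infinite record converges to the step for the whole record, uniformly everywhere and in $C^1$ near stable polynomials.

### B. Locating a fixed point

**Lemma 1.** *Let $a$ be regular, let $b$ be a model of order at most $m\le n$, and let $\varepsilon=\|a-b\|>0$ and $0<\rho_1<\rho_2$. Suppose that no regular record $f$ with $\|f-b\|\le\varepsilon$ has a fixed point $y$ with $\rho_1\le\mu_b(y)\le\rho_2$. Then $a$ has a fixed point with $\mu_b(y)<\rho_1$.*

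*Proof:* Choose a finite $N_0\ge2n+1$ such that the first $N_0$ samples of $a$ are regular, with $N_0=N$ if $N$ is finite. The irregular records of length $N_0$ form an $(n-1)$-parameter family of $n$-dimensional subspaces. The lines that join them to the truncation of $a$ therefore fill a semialgebraic set of dimension at most $2n<N_0$. So there are arbitrarily small $g$, supported on the first $N_0$ samples, for which the whole segment from $b+g$ to $a$ is regular.

Let $y$ be a fixed point of $b+g$, and take $y'=z^{n-m}y_b$ as a competitor in (2). Since $\|y\|\ge1$, Property 1 gives

$$\mu_{b+g}(y)\le|y'(\sigma)g|_y\le M\|g\|$$

with $M$ independent of $y$ and $g$. Choose $g$ with $\|g\|\le\varepsilon$ and $(M+1)\|g\|<\rho_1$. Then all fixed points of $b+g$ have $\mu_b(y)<\rho_1$.

Let $\chi(y)\in[0,1]$ be a continuous function of $\mu_b(y)$ that equals 1 for $\mu_b(y)\le\rho_1$ and 0 for $\mu_b(y)\ge\rho_2$. Put

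$$f(y)=\chi(y)a+(1-\chi(y))(b+g),\qquad \Psi(y)=\Phi_{f(y)}(y).$$

The map $\Psi$ is continuous and bounded, so it has a fixed point $y$. The choice of $g$ excludes $\mu_b(y)>\rho_2$, and the hypothesis excludes $\rho_1\le\mu_b(y)\le\rho_2$. Hence $\mu_b(y)<\rho_1$ and $f(y)=a$. □

## III. A guarantee for the best fixed point

In this section and the next, $N=\infty$. Let $\delta_j=\delta_j(a)$ be the distance from $a$ to the models of order at most $j$, so that $\delta_0=\|a\|$. The distance is attained, because these models are the $\ell^2$ sequences of Hankel rank at most $j$ and form a weakly closed set. For $m\ge1$ define

$$\kappa_m=\sum_{j=0}^{m-1}\frac{\delta_m}{\delta_j-\delta_m},\tag{4}$$

with $\kappa_m=\infty$ if a denominator vanishes. Note that $\delta_n>0$ implies regularity.

**Theorem 1** *The loss of the best fixed point*

*Let $a$ be a real, exponentially decaying infinite record with $\delta_n>0$, and consider the iteration (2) of order $n$.*

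*(a) It has a stable fixed point with $\mu_a(y)\le 8^n\delta_n$.*

*(b) If $\kappa=\kappa_m<1/\sqrt{32}$ for some $1\le m\le n$, it has a stable fixed point with*

$$\mu_a(y)\le\frac{\delta_m}{\sqrt{1-\gamma^2}}<\sqrt2\,\delta_m,\qquad\gamma=\frac{2\kappa}{1-\sqrt8\,\kappa}.\tag{5}$$

*Every fixed point that violates (5) has $\mu_a(y)\ge\big(\frac1{4\kappa}-1\big)\delta_m$.*

Some comments may help in reading the Theorem. Nothing is assumed about the separation of the poles or their distance to the circle, and the rate of decay of $a$ does not enter the bounds. The bound in (5) has square $\delta_m^2(1+4\kappa^2+O(\kappa^3))$, uniformly in $m$ and $n$. The constant 4 cannot be lowered (Section VI). Part (a) will follow from part (b), because a fixed point of order $n$ can be made to capture a dominant part of order $m$, wherever its other poles go.

The difficulty is that a residual which is small in $\ell^2$ can have a large Hankel norm. Its effect on the normal equations must therefore be estimated with filters that are small in the supremum norm. Steps 1 to 3 construct such a filter.

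We use the Adamyan–Arov–Krein (AAK) theorem [1] in the following form. *If a compact Hankel operator on $\ell^2$ has $(j+1)$-st singular value $s>0$, there is a unique Hankel operator of rank at most $j$ at operator distance $s$ from it.* By uniqueness, the approximant of a real operator is real.

**Proof of Theorem 1:** We begin with (b). Let $b$ be an optimal model of order $m$ and put $\varepsilon=\delta_m$. Since $\delta_j(b)\ge\delta_j-\delta_m$, the order of $b$ is exactly $m$, and

$$\sum_{j<m}1/\delta_j(b)\le\kappa/\varepsilon.$$

Let $\Theta=y_b/\tilde y_b$ and $X=\ker\Theta(\sigma)$. This space has dimension $m$ and contains $b$. All functions below have real Fourier coefficients. For $\psi\in H^\infty$, the operator $\psi(\sigma)$ has norm at most $\|\psi\|_\infty$ and leaves $X$ invariant. Let $\nu(\psi)$ be the sum of the singular values of its restriction to $X$.

Write $\Gamma_x=(x_{i+j})_{i,j\ge0}$ for the Hankel operator of a sequence $x$. For a function $\varphi$ on the circle, let $\varphi_-$ be the sequence $(\hat\varphi(-1),\hat\varphi(-2),\dots)$. Let $P_-$ be the projection on the negative Fourier indices, and $P_+=I-P_-$. For $\psi\in H^\infty$ we have $(\psi\varphi)_-=\psi(\sigma)\varphi_-$.

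Put $d=(\bar\Theta)_-$. The operator $\Gamma_d$ vanishes on $\Theta H^2$ and is isometric on the orthogonal complement. It is thus a partial isometry with range $X$.

*Step 1: One vector controls the trace norm.* We claim that

$$\nu(\psi)\le\frac\kappa\varepsilon\,\|\psi(\sigma)b\|.\tag{6}$$

Let $T=\psi(\sigma)|_X$ have singular values $s_1\ge\dots\ge s_m$. By adding a small constant to $\psi$ and passing to the limit, we may assume that $T$ is invertible.

Since $T^{-1}$ commutes with $\sigma$ on $X$, the operator $T^{-1}\Gamma_d$ is Hankel. For $0\le j<m$, its $(j+1)$-st singular value is $1/s_{m-j}$. Let $\Gamma'$ be its AAK approximant of rank at most $j$. The range of $\Gamma'$ is $\sigma$-invariant, so it consists of models of order at most $j$. Write $Tb=\Gamma_dv$ with $\|v\|=\|Tb\|$. Then

$$\delta_j(b)\le\|b-\Gamma'v\|=\|(T^{-1}\Gamma_d-\Gamma')v\|\le\|Tb\|/s_{m-j}.$$

Summing the inequalities $s_{m-j}\le\|Tb\|/\delta_j(b)$ gives (6).

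*Step 2: The trace norm controls the supremum norm.* The Hankel operator of $(\psi\bar\Theta)_-$ is $\psi(\sigma)\Gamma_d$, whose trace norm is $\nu(\psi)$. Every term of that sequence occurs on the diagonal or the first superdiagonal. The absolute values on each of these two lines sum to at most the trace norm. This well-known argument (cf. [3]) gives

$$\|P_-(\psi\bar\Theta)\|_\infty\le2\nu(\psi).\tag{7}$$

*Step 3: A small filter.* Let $y$ be stable and monic of degree $n$, let $B=y/\tilde y$, and suppose that $\nu=\nu(B)<1/2$. We claim that there is a function $k=h/\tilde y$, with $h$ a polynomial of degree less than $n$, such that

$$k(\sigma)b=B(\sigma)b,\qquad\|k\|_\infty\le\frac{2\nu}{1-2\nu}.\tag{8}$$

Put $\varphi=B\bar\Theta$. Define $Hu=P_-(\varphi u)$ for $u\in H^\infty$, and $H^*v=P_+(\bar\varphi v)$ for bounded $v=P_-v$. By (7),

$$\|Hu\|_\infty\le2\nu(Bu)\le2\nu\|u\|_\infty.$$

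The same bound holds for $H^*$, because $\bar z\,\overline{H^*v}=H(\bar z\bar v)$. A Neumann series therefore gives $u\in H^\infty$ with

$$u-H^*Hu=1,\qquad\|u\|_\infty\le1/(1-4\nu^2).$$

Set $k=B\,P_-(\bar\varphi Hu)$. Expanding the projections, we find

$$k=\Theta Hu-BH^*Hu=B-\Theta P_+(\varphi u).$$

The first expression gives $\|k\|_\infty\le(2\nu+4\nu^2)\|u\|_\infty\le2\nu/(1-2\nu)$. The second shows that $k\in H^\infty$ and $k(\sigma)b=B(\sigma)b$. By its definition $k$ is orthogonal to $BH^2$, and $H^2\ominus BH^2=\{h/\tilde y:\deg h<n\}$. This proves (8).

*Step 4: An estimate at fixed points.* Let $f=b+e$ be regular with $\|e\|\le\varepsilon$, and let $y$ be a fixed point of $f$. It is stable by Property 2. Put

$$r=B(\sigma)f,\quad x=B(\sigma)b,\quad\mu=\|r\|=\mu_f(y),\quad\rho=\|x\|=\mu_b(y),\quad w=2\kappa\rho/\varepsilon.$$

Suppose that $w<1$. By (6) we have $2\nu(B)\le w$, so Step 3 applies. The normal equations of (2) state that $r$ is orthogonal to $k(\sigma)f=x+k(\sigma)e$. Hence

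$$|\langle r,x\rangle|\le\mu\varepsilon\frac{w}{1-w}=\gamma_w\mu\rho,\qquad\gamma_w=\frac{2\kappa}{1-w}.$$

Since $r-x=B(\sigma)e$, it follows that

$$\varepsilon^2\ge\mu^2-2\gamma_w\mu\rho+\rho^2\ge(1-\gamma_w^2)\max(\mu^2,\rho^2).\tag{9}$$

*Step 5: Proof of (b).* At $w=1/2$ we have $\gamma_w=4\kappa$ and $\rho=\varepsilon/(4\kappa)$. Then $(1-\gamma_w^2)\rho^2>\varepsilon^2$, because $32\kappa^2<1$. So (9) excludes a whole interval of values of $w$ that starts at $1/2$, for all $f$ simultaneously. By Lemma 1, $a$ has a fixed point with $w<1/2$.

At any such fixed point $\gamma_w<4\kappa<1/\sqrt2$, so (9) gives $\rho<\sqrt2\,\varepsilon$. Thus $w<\sqrt8\,\kappa$ and $\gamma_w\le\gamma<1/\sqrt2$. A second use of (9) gives (5). At every other fixed point of $a$ we have $\rho\ge\varepsilon/(4\kappa)$, and $\mu\ge\rho-\varepsilon$.

*Step 6: Proof of (a).* Choose $m\in\{0,\dots,n\}$ to minimize $8^m\delta_m$. If $m=0$, any fixed point has $\mu_a(y)\le\delta_0\le8^n\delta_n$. If $m\ge1$, then $\delta_{m-i}\ge8^i\delta_m$ for $1\le i\le m$, so

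$$\kappa_m\le\sum_{i\ge1}\frac1{8^i-1}\le\frac8{49}<\frac1{\sqrt{32}}.$$

Part (b) gives a fixed point with $\mu_a(y)<\sqrt2\,\delta_m\le\sqrt2\,8^{n-m}\delta_n<8^n\delta_n$. □

*Remark:* The bounds in (a) and (5) also hold asymptotically for the truncations of $a$. Keep $f(y)$ in the proof of Lemma 1, but compute the step from the first $N$ samples. By Property 3 the resulting maps converge uniformly to $\Psi$. Their fixed points accumulate only at fixed points of $\Psi$, near which $\chi=1$. For large $N$ they are therefore fixed points of the truncated record, and their misfits satisfy the bounds up to $o(1)$.

## IV. Convergence when the order is well determined

When $\kappa_n$ itself is small, the good fixed point attracts all sufficiently good models.

**Theorem 2** *Convergence to a nearly optimal model*

*In the setting of Theorem 1, suppose that $\kappa=\kappa_n\le1/50$. Then exactly one fixed point satisfies (5) with $m=n$. The iteration converges to it linearly, with ratio at most $9\kappa$, from every stable monic $y$ with $\mu_a(y)\le\delta_n/(50\kappa)$.*

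**Proof:** We keep the notation of Section III, with $m=n$. For monic $y$ put $k_y=(y-y_b)/\tilde y_b$, and let

$$Y=\{y:\|k_y\|_\infty\le1/10\}.$$

This set is compact and convex, and its elements are stable by Rouché's theorem.

*Step 1: Coordinates.* For $k\in H^2\ominus\Theta H^2$ we have $k=\Theta P_-(k\bar\Theta)$. So (6) and (7) give $\|k\|_\infty\le(2\kappa/\varepsilon)(\|k(\sigma)a\|+\varepsilon\|k\|_\infty)$, that is,

$$\|k\|_\infty\le\frac L\varepsilon\|k(\sigma)a\|,\qquad L=\frac{2\kappa}{1-2\kappa}\le\frac1{24}.\tag{10}$$

Hence $v=k_y(\sigma)a$ is an affine coordinate for $y$, with values in an $n$-dimensional space $V$.

*Step 2: Invariance.* Write $\tilde y/\tilde y_b=1+\zeta$. The function $\zeta$ is linear in $y-y_b$, and $|\zeta|=|k_y|$ on the circle. For $y\in Y$, the operator $W=(1+\zeta)^{-1}(\sigma)$ satisfies $\|W\|\le10/9$ and $\|W^{-1}\|\le11/10$.

The next iterate $v'$ minimizes $\|W(g+v')\|$ over $V$, where $g=\Theta(\sigma)a$ has norm $\varepsilon$. Both $-Wv'$ and $W(g+v')$ are orthogonal projections of $Wg$. So $\|v'\|$ and $\|g+v'\|$ are at most $11\varepsilon/9$. By (10), $\Phi_a$ maps $Y$ into itself.

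*Step 3: Contraction.* Let $M=W^tW$, and let $\Pi$ be the orthogonal projection on $V$. Differentiating $\Pi M(g+v')=0$ gives

$$dv'=-(\Pi M|_V)^{-1}\,\Pi\,(dM)(g+v').$$

Therefore

$$\|dv'\|\le\Big(\frac{11}{10}\Big)^2\cdot2\Big(\frac{10}9\Big)^3\|d\zeta\|_\infty\cdot\frac{11\varepsilon}9\le4.1\,L\,\|dv\|\le9\kappa\|dv\|.$$

*Step 4: The basin.* A start as in the Theorem has $\mu_b(y)\le\mu_a(y)+\varepsilon\le\varepsilon/(25\kappa)$. The same bound holds at a fixed point satisfying (5). Indeed, such a point has $\rho<(1+\sqrt2)\varepsilon$, hence $w<1/2$, and hence $\rho<\sqrt2\,\varepsilon$.

In both cases $\nu(B)\le1/25$, and (8) provides $h$ with $|h|\le\frac2{23}|y|$ on the circle. The monic polynomial $y-h$ annihilates $b$, so it equals $y_b$. Thus $|y-y_b|\le\frac2{21}|y_b|$ on the circle, and $y\in Y$. □

## V. Finite records

We now turn to finite $N$, the setting of [5]. The data need not decay, and the models may have poles on or outside the circle.

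**Theorem 3** *A bound independent of the record length*

*For every $n\ge1$ and $R\ge1$ there is a constant $C(n,R)$ with the following property. Let $N\ge2n+1$ be finite, let $a\in\mathbb R^N$ be regular, and let $b$ be a model of order at most $n$ with poles in $|z|\le R$. Then (2) has a fixed point with*

$$\mu_a(y)\le C(n,R)\,\|a-b\|.$$

The bound on the poles cannot be dropped. Take $n=1$ and $a=(-\eta,0,1)$ with $\eta>0$. For $y=z-\beta$, the fixed point equation reduces to $\beta(1+\eta(1+\beta^2))=0$. So the only fixed point is $y=z$, with misfit 1. The error of the model $(\beta^{-2},\beta^{-1},1)$ tends to $\eta$ as $\beta\to\infty$.

The role of Steps 1 to 3 of Section III is taken by the following alternative.

**Lemma 2.** *Given $n$ and $R$, there is a constant $C\ge1$ such that the following holds for all finite $N\ge2n+1$. Let $b$ be a model with $\deg y_b=m\in\{1,\dots,n\}$ and poles in $|z|\le R$. Let $y$ be real and monic of degree $n$. Then at least one of these statements is true.*

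*(i) Some model $b'$ of order less than $m$, with poles in $|z|\le C$, has $\|b-b'\|\le C\mu_b(y)$.*

*(ii) Some real monic multiple $y'$ of $y_b$, of degree $n$, has $\|uy'\|\le C\|uy\|$ for all real $u$ with $\deg u<p$.*

*Proof:* Suppose there are counterexamples for $C=1,2,\dots$. We show that along a subsequence, (i) or (ii) holds with a fixed constant. We pass to subsequences freely, and $O(\cdot)$ and $o(\cdot)$ refer to this sequence.

*Step 1: Clusters.* We may assume that $m$ is fixed and that each root of $y$ is bounded or tends to infinity. For the bounded roots of $y$ and $y_b$, put

$$d(\beta)=\big||\beta|-1\big|+1/N.$$

For each pair of them, we may assume that $|\beta-\beta'|/\min(d(\beta),d(\beta'))$ is bounded or tends to infinity. Boundedness makes $d(\beta)$ and $d(\beta')$ comparable, so it defines an equivalence relation. We call its classes clusters. Complex conjugation permutes them.

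*Step 2: Every cluster has at least as many roots of $y$ as of $y_b$.* For $\deg v\le N-2$, the triangle inequality gives $\|(z-\beta)v\|\ge\big||\beta|-1\big|\,\|v\|$. Division by $z-\beta$, from the top if $|\beta|\le1$ and from the bottom otherwise, gives $\|(z-\beta)v\|\ge\|v\|/N$. Hence

$$\|(z-\beta')v\|\le\big(1+2|\beta-\beta'|/d(\beta)\big)\,\|(z-\beta)v\|.$$

Match each root of $y_b$ with its own root of $y$ in the same cluster, and replace those roots of $y$ one at a time. Each replacement costs a bounded factor. The real part of the resulting polynomial satisfies (ii).

*Step 3: Sequences that belong to one cluster.* Let a cluster have roots $\beta_1,\dots,\beta_k$, where $k\le2n$. Put $d=d(\beta_1)$, and let $\zeta$ be a point of the circle nearest to $\beta_1$. Let $x$ be a complex solution of $\prod_j(\sigma-\beta_j)x=0$ with unit norm on $0\le t<N$. We claim that

$$\max_{t\le N}|x_t|=O(d^{1/2}),\quad\sum_{t<N}|x_t|=O(d^{-1/2}),\quad\sum_{t<N}|x_{t+1}-\zeta x_t|=O(d^{1/2}).\tag{11}$$

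Put $w_j=\prod_{i\le j}(\sigma-\beta_i)x$, so that $w_0=x$ and $w_k=0$. The state $Z_t=(d^{-j}w_j(t))_{0\le j<k}$ satisfies $Z_{t+1}=(\zeta I+dM)Z_t$. Here $M$ is bidiagonal, with bounded diagonal entries $(\beta_j-\zeta)/d$ and ones above them. We may assume that $d$, $\zeta$ and $M$ converge. With $h=\max(k,\lfloor1/d\rfloor)\le N$ we have

$$\|Z_s\|^2=O\Big(d\sum_{i<h}|x_{s+i}|^2\Big).$$

If $\lim d>0$, this holds because $k$ samples determine the state with bounded coefficients. If $d\to0$, the quadratic form in $Z_s$ on the right tends to $\int_0^1|e_1^t\exp(\tau\bar\zeta M)Z_s|^2d\tau$. This is positive definite, because $(e_1^t,M)$ is observable.

Windows of length $h$ cover the record, and $\|(\zeta I+dM)^i\|=O(1)$ for $i\le h$. Hence $|w_j(t)|=O(d^{j+1/2})$ for $t\le N$. If $Nd$ is bounded, it follows that

$$\sum_{t<N}|w_j(t)|=O(d^{j-1/2}).$$

If $Nd\to\infty$, every $\big||\beta_j|-1\big|$ is comparable to $d$. The relation $w_j(t+1)=\beta_{j+1}w_j(t)+w_{j+1}(t)$ gives

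$$\big||\beta_{j+1}|-1\big|\sum_{t<N}|w_j(t)|\le\sum_{t<N}|w_{j+1}(t)|+|w_j(0)|+|w_j(N)|,$$

and the same estimate follows by downward induction on $j$. Since $(\sigma-\zeta)x=w_1+(\beta_1-\zeta)w_0$, we obtain (11).

*Step 4: Different clusters are asymptotically orthogonal.* Let $x',d',\zeta'$ belong to a second cluster. If $d/d'$ tends to 0 or to infinity, the first two estimates in (11) give $\langle x,x'\rangle\to0$. Otherwise $d$ and $d'$ are comparable and $|\zeta-\zeta'|/d\to\infty$. Summing $x_{t+1}\overline{x'_{t+1}}-\zeta\overline{\zeta'}\,x_t\overline{x'_t}$ over $t<N$ and using (11), we get $|\zeta-\zeta'|\,|\langle x,x'\rangle|=O(d)$. Again $\langle x,x'\rangle\to0$.

*Step 5: Some cluster $\mathcal C_0$ has more roots of $y_b$ than of $y$.* Let $c$ be the projection of $b$ on $E_y$, and let $\rho=\|b-c\|=\mu_b(y)$. Splitting $b$ and $c$ according to their poles, write

$$b-c=x+x_\infty,\qquad x=\sum_{\mathcal C}x_{\mathcal C}.$$

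Here $x_{\mathcal C}$ belongs to the cluster $\mathcal C$, and $x_\infty$ to the $l\ge0$ unbounded roots.

The polynomial $\prod(1-z/\beta)$ formed from the unbounded roots annihilates $x_\infty$ and tends to 1. So the first $N-l$ samples of $x_\infty$ have norm $o(\|x_\infty\|)$. The sequence $x$ obeys a monic recurrence with bounded coefficients, of order $m+n-l\le N-l$. So $\|x\|$ is at most a constant times the norm of its first $N-l$ samples. Together these facts give $\|x\|=O(\rho)+o(\|x\|+\rho)$, that is, $\|x\|=O(\rho)$. By Step 4, each $\|x_{\mathcal C}\|$ is $O(\rho)$.

Now replace the parts of $b$ that belong to $\mathcal C_0$ and to its conjugate by the corresponding parts of $c$. The result is a real model of lower order, with bounded poles, at distance $O(\rho)$ from $b$. This is (i). □

**Proof of Theorem 3:** We use induction on $m=\deg y_b$, for all $R$ at once. If $m=0$, then $b=0$ and any fixed point will do. If $\varepsilon=\|a-b\|=0$, then $z^{n-m}y_b$ is a fixed point with misfit zero. In the remaining case, take $C$ from Lemma 2.

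If a model $b'$ of lower order with poles in $|z|\le C$ has $\|b-b'\|\le C(C+3)\varepsilon$, we apply the induction hypothesis to $b'$.

Otherwise (ii) holds for every $y$ with $\mu_b(y)\le(C+3)\varepsilon$. Suppose that such a $y$ is a fixed point of a regular record $f$ with $\|f-b\|\le\varepsilon$. By (1) and (2),

$$\mu_f(y)\le|y'(\sigma)(f-b)|_y\le C\varepsilon,$$

and so $\mu_b(y)\le(C+1)\varepsilon$. Lemma 1 now applies with $\rho_1=(C+2)\varepsilon$ and $\rho_2=(C+3)\varepsilon$. The fixed point it provides has $\mu_a(y)\le C\varepsilon$. □

## VI. A counterexample of every order

**Theorem 4** *Exponential loss from every starting point*

*Let $n\ge1$ and $K<8^{n/2}$. There is a sequence $a_t=\sum_{j=0}^nc_j\alpha_j^t$, with $c_j>0$ and $0<\alpha_j<1$, for which the following holds. Take $N=\infty$ or any sufficiently large finite $N$, and use either the monic or the quadratic constraint. Then the iteration of order $n$ converges from every $y\ne0$ to one and the same polynomial $y_\infty$, up to scaling. Moreover:*

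- *$\mu_a(y_\infty)>K\|a-b\|$ for a stable model $b$ of order $n$.*
- *$\mu_a(y_\infty)^2>\frac78\|a\|^2$, whereas a first order model has squared error less than $\frac18\|a\|^2$.*

In particular, the best constant in Theorem 1(a) lies between $8^{n/2}$ and $8^n$, and $C(n,R)\ge8^{n/2}$ in Theorem 3. The data consist of modes on widely separated time scales, each slower and weaker than the previous one. In the limit the iteration spends its poles on the $n$ weak modes and leaves out the dominant one.

**Proof:** Let $\theta>1$ and let $\tau>0$ be small. For $j=0,\dots,n$ put

$$\alpha_j=1-\tau^{j+1},\quad\omega_j=(1-\alpha_j^2)^{1/2},\quad v_j=\omega_j(\alpha_j^t)_{t\ge0},\qquad a=\sum_{j=0}^n\theta^{-j/2}v_j.$$

The unit vectors $v_j$ have the Gram matrix $G_{ij}=\omega_i\omega_j/(1-\alpha_i\alpha_j)$, which tends to $I$ as $\tau\to0$. Omitting $v_n$ gives a stable model $b$ of order $n$ with $\|a-b\|=\theta^{-n/2}$. We first take $N=\infty$ and the monic constraint.

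*Step 1: An explicit form of the iteration.* Let $P(z)=\prod_j(z-\alpha_j)$, and write polynomials of degree at most $n$ as

$$y=\sum_j\pi_j\,P(z)/(z-\alpha_j).$$

Then $y(\alpha_j)=\pi_jP'(\alpha_j)$, and $y$ is monic exactly when $\sum_j\pi_j=1$. The inversion formula for Cauchy matrices reads $G^{-1}=\Delta G\Delta$, where $\Delta$ is diagonal with

$$\Delta_j=\frac{\tilde P(\alpha_j)}{\omega_j^2P'(\alpha_j)}=\prod_{i\ne j}\frac{1-\alpha_i\alpha_j}{\alpha_j-\alpha_i}.$$

By (3), the cost in (2) is therefore $\pi'^{\,t}(UGU)^{-1}\pi'$, where $U=\operatorname{diag}(u)$ and

$$u_j=\theta^{j/2}\,\frac{y^o(\alpha_j)\tilde P(\alpha_j)}{\omega_j^2P'(\alpha_j)^2}>0.$$

The minimizer and the minimum are

$$\pi'=\frac{UGu}{u^tGu},\qquad|y'(\sigma)a|_y^2=\frac1{u^tGu}.\tag{12}$$

So after one step $\pi$ lies in the simplex $\Sigma=\{\pi\ge0:\sum_j\pi_j=1\}$. For $\pi\in\Sigma$ the roots of $y$ interlace the $\alpha_j$. Hence $y^o=\tilde y$, and

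$$u_j=\theta^{j/2}\Delta_j^2\sum_i\frac{\omega_j^2}{1-\alpha_i\alpha_j}\,\pi_i.$$

*Step 2: The limit map.* As $\tau\to0$ we have $\Delta_j^2\to1$. The fraction $\omega_j^2/(1-\alpha_i\alpha_j)$ tends to 0, 1 or 2 according as $i<j$, $i=j$ or $i>j$. Thus (12) converges in $C^1(\Sigma)$ to

$$F(\pi)_j=\frac{u_j^2}{\sum_iu_i^2},\qquad u_j=\theta^{j/2}\Big(\pi_j+2\sum_{i>j}\pi_i\Big).\tag{13}$$

The denominator causes no trouble, since $u_0\ge1$.

*Step 3: Its dynamics for $\theta<8$.* After one step of $F$, the support of $\pi$ is an interval $\{0,\dots,l\}$, and it does not change afterwards. For $j<l$ put $x_j=\pi_{j+1}/\pi_j$. We show by downward induction on $j$ that $x_j\to0$ along the orbit.

If this holds for all larger indices, then $\sum_{i>j+1}\pi_i=o(\pi_{j+1})$. By (13) and the inequality $(1+2x)^2\ge8x$, the next value of $x_j$ is at most

$$(\theta+o(1))\frac{x_j^2}{(1+2x_j)^2}\le\Big(\frac\theta8+o(1)\Big)x_j.$$

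So $x_j\to0$. Every orbit therefore tends to $e_0=(1,0,\dots,0)$. At $e_0$ we have $u=e_0$, and the derivative of $F$ vanishes.

*Step 4: Perturbation.* Consider a continuous self-map of a compact set with a fixed point that attracts all orbits, and near which the derivative has norm less than 1. By compactness, all orbits enter a given small invariant ball around that point within a common number of steps. Hence any self-map that is uniformly close, and $C^1$-close on that ball, has a nearby fixed point with the same properties.

We apply this first on $\Sigma$, with $\tau\to0$. For small $\tau$, the iteration (12) has a fixed point near $e_0$ that attracts all orbits. By (12), its misfit tends to 1 as $\tau\to0$.

We then fix $\tau$ and apply the same argument on the projective space of all $y\neq0$, with $N\to\infty$. This is allowed by Property 3, since the fixed point is stable.

*Step 5: The quadratic constraint.* We have $\|y'\|^2=\pi'^{\,t}Q\pi'$, where every entry of $Q$ tends to $q=\|(z-1)^n\|^2$ as $\tau\to0$. The new iterate is an eigenvector for the largest eigenvalue $\lambda$ of $UGUQ$. For small $\tau$ this matrix has positive entries. By Perron's theorem, $\lambda$ is simple and its eigenvector can be scaled into $\Sigma$.

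For $\pi\in\Sigma$, the matrix tends in $C^1$ to $qU^2\mathbf 1\mathbf 1^t$, with $u$ as in (13). The only nonzero eigenvalue of this limit is $q\sum_iu_i^2$. It is simple, and its eigenvector is $F(\pi)$. So this iteration also tends to $F$ in $C^1(\Sigma)$, and Step 4 applies, the simplicity of $\lambda$ allowing the passage to large $N$. The squared misfit at the fixed point is $\pi^tQ\pi/\lambda$, which again tends to 1.

*Step 6: Choice of parameters.* Choose $\theta<8$ so close to 8 that $\theta^{n/2}>K$ and $S=\sum_{j=0}^n\theta^{-j}<8/7$. As $\tau\to0$ we have $\|a\|^2\to S$ and $\|a-v_0\|^2\to S-1$. All the stated inequalities then hold for small $\tau$, and they persist for large $N$. □

*Remarks:*

- For finite $N$ the step depends smoothly on the data. By Step 4, the behavior in Theorem 4 persists on an open set of records.

- The upper bounds cannot hold for *all* fixed points. Take $n=1$ and $\theta$ large. The point $e_0$ is still locally attracting for (13). For small $\tau$ there is thus an attracting fixed point with misfit close to 1, while $\delta_1\le\theta^{-1/2}$. In view of [9], this also shows that the second Hankel singular value is not bounded by a multiple of $\delta_1$.

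- The constant 4 in the expansion of (5) is sharp. Take $n=1$, $\theta\ge4$ and $\pi=(1-\beta,\beta)$. A fixed point of (13) has either $\beta=0$, with limiting squared misfit 1, or $\theta\beta(1-\beta)=(1+\beta)^2$, with limiting squared misfit $1/(\theta\beta)$. In the second case $1/\beta-1=(1+\beta)^2/(\theta\beta^2)\ge4/\theta$. So as $\tau\to0$, all fixed points have $\mu_a(y)^2/\delta_1^2\ge1+4/\theta-o(1)$. On the other hand $\kappa_1\le1/(\sqrt\theta-1)$. Now let $\theta\to\infty$.

## VII. Conclusions

We have quantified the suboptimality of Steiglitz–McBride and IQML that was pointed out in [5]. For exponentially decaying data on an infinite horizon, the worst case ratio between the error of the best fixed point and the optimal error lies between $8^{n/2}$ and $8^n$. On the records of Theorem 4, convergence is global and gives no warning, although a first order model is better than the limit.

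The number $\kappa_n$ in (4) describes a regime in which the methods are safe. When it is small, good initial models converge to a fixed point whose relative excess error is of second order in $\kappa_n$.

Two questions remain open. We have not determined the exact base of the exponential. And our proof for finite records uses compactness, so it does not show whether $C(n,1)$ also grows only exponentially in $n$.
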